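# Sharp Sample Thresholds for Diffusion Models with Rotation-Equivariant Score Learners and Manifold Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On data from a non-linear hidden manifold, a random features score behaves as if the non-linearity were isotropic Gaussian noise. We show that this effect extends far beyond random features and beyond proportional sample sizes, and we find where it ends. Let $d$ be the ambient dimension. Put $r=4$ if the folding function of the manifold is odd, and $r=3$ otherwise. Given $d^{r/2-\epsilon}$ slightly noisy samples, no rotation-equivariant learner of polynomial degree up to $d^{c}$ improves on the score of the Gaussian surrogate. This includes learners that train their features. Given $d^{r/2+\epsilon}$ samples, and under a scalar non-degeneracy condition, a polynomial-time equivariant learner recovers the manifold and matches approximate message passing run with the true parameters. Its score error is then arbitrarily small whenever message passing is Bayes-optimal.

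## 1 Introduction

### 1.1 Generative modelling

A diffusion model generates data by reversing a noising process. The statistical part of this task is to learn the score of the noisy data, which amounts to learning a denoiser. Its practical success is often attributed to the data lying near a low-dimensional manifold. For a flat manifold, the sample covariance already contains the relevant geometry. For a curved one it does not, and the learner must extract higher-order statistics.

### 1.2 Context of This Work

George and Macris (2026) computed the learning curves of a random features score on the hidden manifold model, with all dimensions proportional. For a linear manifold, they found that the intrinsic dimension governs the sample complexity. For a non-linear manifold this advantage fades, because the non-linear part of the data enters their formulas as full-dimensional Gaussian noise. They left open whether networks that learn their features adapt better to the manifold. Latourelle-Vigeant et al. (2026) later showed that lazily trained diffusion models retain only two moments of the data, and named feature learning and anisotropic architectures among the ways to do better.

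*We ask how many samples an efficient learner needs to see that the manifold is curved, if it may learn any features but has no preferred coordinate system.*

### 1.3 Our Contributions

We keep the ratio $\psi_D=D/d$ of intrinsic to ambient dimension fixed, and let the number of samples $n$ grow polynomially in $d$.

1. For $n\le d^{r/2-\epsilon}$, the Gaussian surrogate gives the best possible test error among equivariant learners of degree at most $d^c$ (Theorem 1). This error stays bounded away from zero as $\psi_D\to0$.
2. For $n\ge d^{r/2+\epsilon}$, a polynomial-time equivariant learner attains a strictly smaller error, which is $O(\psi_D)$ (Theorem 2 and Lemma 3). The threshold is therefore $d^{3/2}$ for a generic folding function, and $d^2$ for a generic odd one.
3. We bound the joint cumulants of tensors built from all $d$ columns of a Haar orthogonal matrix, uniformly up to polynomial order (Lemma B.2). This is the main technical step.

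The lower bound concerns low-degree polynomials, a standard proxy for efficient algorithms. We do not prove a lower bound against all polynomial-time algorithms.

### 1.4 Related Works

The hidden manifold model and its Gaussian equivalence are due to Goldt et al. (2020). Precise random features analyses of score matching include George et al. (2025) and Bonnaire et al. (2025). Nonparametric guarantees on manifolds, such as Zhang et al. (2026), need sample sizes exponential in $D$. The use of equivariance to prove lower bounds goes back to Ng (2004).

The closest results hide a single non-Gaussian component in Gaussian data. Székely et al. (2024) give low-degree evidence that detecting it takes $d^2$ samples, and Auddy and Yuan (2023) identify the same scale for independent component analysis. For diffusion models, Bardone et al. (2026) analyze online gradient descent on a rank-one denoiser. Wang (2026) proves lower bounds for fixed dictionaries, kernels and one-unit gradient descent, and improves on the Gaussian score with $O(d^{k^*/2}\log d)$ samples when the first non-Gaussian moment has even order $k^*$.

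In our setting all $d$ hidden directions are non-Gaussian. They are tied together by orthogonality, and the coordinates along them are dependent. The baseline is also non-trivial, since the covariance can be learned. We therefore bound the estimation error directly, without passing through a testing problem.

Our lower bound starts from the cumulant inequality of Schramm and Wein (2022). As in Li (2026), we condition on the part of the signal that is easy to recover. Kunisky et al. (2024) apply Weingarten calculus to low-degree questions in other invariant models. Our algorithm borrows a tensor flattening from Hopkins et al. (2015), and clipping and Gaussian rounding from Ma et al. (2016) and Schramm and Steurer (2017).

## 2 Preliminaries

**Diffusion Models.** Fix a time $t>0$ and put $a=e^{-t}$, $h=1-a^2$. A point $x\sim P_0$ is noised to $y=ax+\sqrt h\,z\sim P_t$, where $z\sim\mathcal N(0,I_d)$. A denoiser $F$ corresponds to the score $s_F(y)=(aF(y)-y)/h$. The exact score $\nabla\log P_t$ corresponds to $F(y)=\mathbb E[x\mid y]$.

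**Data Model: Hidden Manifold Model.** Let $M\in\mathbb R^{d\times D}$ have i.i.d. $\mathcal N(0,1)$ entries, with $D/d\to\psi_D\in(0,1]$. A data point is $x=\sigma(M\xi/\sqrt D)$, where $\xi\sim\mathcal N(0,I_D)$ and $\sigma$ acts entrywise. Put $R=MM^T/D$. Its limiting spectral law $\mu$ is Marchenko–Pastur, with mean $1$, variance $1/\psi_D$, and no atom except possibly at $0$.

Throughout, $G\sim\mathcal N(0,1)$ and $\kappa(\cdot,\dots,\cdot)$ denotes a joint cumulant.

**Assumption 1.** The function $\sigma$ is measurable and has at most polynomial growth. Moreover $\mathbb E\sigma(G)=0$ and $\mathbb E\sigma(G)^2=1$. We write $\nu=\mathbb E[G\sigma(G)]$, and set $r=4$ if $\sigma$ is odd and $r=3$ otherwise.

The training set is $X=(\tilde x_1,\dots,\tilde x_n)$. Here $\tilde x_l=x_l+\sqrt\delta\,z_l$ are independent data points with Gaussian noise of variance $\delta\in[0,1]$. The noise may vanish as $d$ grows.

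**Score Model: Equivariant Learners.** A *learner* is a possibly randomized map $F(y;X)\in\mathbb R^d$. It may depend on $\sigma,t,\delta,D$, but not on $M$.

- It is *equivariant* if, for every orthogonal $O$, the map $(y,X)\mapsto O^TF(Oy;OX)$ has the same law as $F$.
- It has *degree $k$* if, for each value of its random seed, its coordinates are polynomials of degree at most $k$ in $(y,X)$.

Gradient descent on a fully connected network with Gaussian initialization is equivariant. With fixed depth and polynomial activations, each step multiplies the degree by at most a constant. Degree $d^c$ therefore covers a small multiple of $\log d$ steps on all layers, at any width and with any prescribed step sizes. It also covers spectral methods implemented by power iteration.

## 3 Main Results

### 3.1 Evaluation Metrics: Test and Score Errors

Define the denoising risk
$$\mathcal R(F)=\tfrac1d\,\mathbb E\|F(y;X)-x\|^2 .$$
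The expectation is over $M$, the training set, the seed and a fresh pair $(x,y)$. Let $\mathcal R^*$ be the risk of $\mathbb E[x\mid y,M]$. The expected test and score errors are
$$\mathcal E_{\rm test}=\tfrac1d\mathbb E\|\sqrt h\,s_F+z\|^2=\tfrac{a^2}{h}\mathcal R(F),\qquad 
\mathcal E_{\rm score}=\tfrac1d\mathbb E\|s_F-\nabla\log P_t\|^2=\tfrac{a^2}{h^2}\big(\mathcal R(F)-\mathcal R^*\big).\tag{1}$$

### 3.2 Test Error Below the Threshold

The Gaussian surrogate of the data is $\mathcal N(0,\Sigma_R)$, where $\Sigma_R=\nu^2R+(1-\nu^2)I$. Its optimal denoiser is
$$F_{\rm lin}(y)=\Lambda_Ry,\qquad \Lambda_R=a\Sigma_R(a^2\Sigma_R+hI)^{-1},$$
and its limiting risk is
$$\mathcal R_{\rm lin}=\int\varphi\,d\mu,\qquad 
\varphi(\lambda)=\frac{h(\nu^2\lambda+1-\nu^2)}{a^2(\nu^2\lambda+1-\nu^2)+h}.$$

**Theorem 1.** *Let Assumption 1 hold and let $\epsilon\in(0,1)$. There is $c>0$ with the following property. If $n\le d^{r/2-\epsilon}$ and $\delta\ge d^{-c}$, then, uniformly over equivariant learners of degree at most $d^c$,*
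$$\mathcal R(F)=\mathcal R_{\rm lin}+(1+o(1))\,\tfrac1d\mathbb E\|F-F_{\rm lin}\|^2+o(1).$$

Thus no such learner beats the Gaussian surrogate, and any departure from it adds to the error.

**Proof Outline.** By equivariance, we may rotate the data by a Haar matrix $O$. We reveal $ORO^T$ and $O\mathbf 1$, which describe the structure that is easy to learn. The correlation of $x-F_{\rm lin}$ with a polynomial is then bounded by joint cumulants, over $O$, of the cumulant tensors of the data. We expand these tensors in diagrams and integrate over $O$. A count of cycles shows that each additional training sample contributes a factor $n/d^{r/2}$. The proof is in Appendix B. ∎

### 3.3 Test Error Above the Threshold

**Assumption 2.** In addition, $\sigma$ is Lipschitz, $\nu\ne0$, and the $r$-th cumulant of $\sigma(G)-\nu G$ is non-zero.

This holds for the normalized ReLU, because $|G|$ has non-zero skewness.

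For $v\in(0,1]$, take independent $\Omega\sim\mathcal N(0,1-v)$ and $G',Z\sim\mathcal N(0,1)$. Put $G=\Omega+\sqrt v\,G'$ and $Y=a\sigma(G)+\sqrt h\,Z$, and define
$$e(v)=\mathbb E\,\mathrm{Var}(\sigma(G)\mid Y,\Omega),\qquad J(v)=\frac{v-\mathbb E\,\mathrm{Var}(G\mid Y,\Omega)}{v^2}.$$
The state evolution of approximate message passing (AMP) is
$$v_0=1,\qquad v_{j+1}=\big(1+J(v_j)/\psi_D\big)^{-1}.\tag{2}$$
It decreases to a limit $v_{\rm AMP}>0$ (Appendix D). The number $\mathcal R_{\rm AMP}=e(v_{\rm AMP})$ is the risk of AMP when $M$ is known.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\epsilon,\eta>0$. There is a polynomial-time equivariant learner such that, for $n\ge d^{r/2+\epsilon}$ and any $\delta\in[0,1]$,*
$$\limsup_{d\to\infty}\mathcal R(F)\le\mathcal R_{\rm AMP}+\eta .$$

The exponent of the running time may depend on $\eta$.

**Proof Outline.** The $r$-th cumulant tensor of the data is close to $\sum_ie_i^{\otimes r}$ multiplied by an explicit polynomial in $R$. We estimate it spectrally and divide out the polynomial. Decomposing the result gives the coordinate axes in which the manifold is folded. We then run AMP in these axes. The proof is in Appendix C. ∎

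### 3.4 Score Error

**Lemma 3.** *Under Assumptions 1 and 2, $\mathcal R_{\rm AMP}<\mathcal R_{\rm lin}$. Moreover,*
$$\mathcal R_{\rm lin}\ge\frac{h(1-\nu^2)}{1-a^2\nu^2},\qquad \mathcal R_{\rm AMP}\le\frac{\mathrm{Lip}(\sigma)^2}{a^2\nu^2}\,\psi_D .$$

**Corollary 4.** *Let Assumptions 1 and 2 hold.*

*(a) Every learner covered by Theorem 1 satisfies $\liminf\mathcal E_{\rm score}\ge\frac{a^2}{h^2}(\mathcal R_{\rm lin}-\mathcal R_{\rm AMP})>0$.*

*(b) Suppose that $v_{\rm AMP}$ is the unique minimizer of the replica potential $\frac{\psi_D}2(v-1-\log v)+I(G;Y\mid\Omega)$. Then the learner of Theorem 2 satisfies $\limsup\mathcal E_{\rm score}\le a^2\eta/h^2$.*

### 3.5 Discussion

**Non-linear manifolds.** Below the threshold, the risk has a floor proportional to the non-linear power $1-\nu^2$, however small $\psi_D$ is. This is the effect found by George and Macris (2026), now for a much larger class of learners and for polynomially more samples. Above the threshold the floor disappears, and the risk is $O(\psi_D)$.

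**Sample complexity.** The threshold arises from symmetry and limited computation together. If either restriction is dropped, standard arguments give a linear sample size.

**Proposition 5.** *Let Assumptions 1 and 2 hold, with $a^2\delta\le h/2$. For every $\eta>0$ there is $K$ such that $n\ge Kd$ samples give limiting risk at most $\mathcal R_{\rm AMP}+\eta$, for (a) a polynomial-time learner that is not equivariant, and (b) an equivariant learner that runs in exponential time.*

Within the low-degree framework, knowing the coordinate axes therefore saves a factor of about $\sqrt d$ in samples, or about $d$ for odd $\sigma$. Feature learning alone does not recover this saving.

**Independent components.** The estimate in Appendix B uses only the norm and trace of $R$. Taking $R=I$ gives the same lower bound for denoising data with $d$ i.i.d. non-Gaussian coordinates in an unknown orthonormal basis.

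## 4 Conclusion and Future Work

For low-degree learners with no preferred basis, Gaussian equivalence of the hidden manifold model lasts until $d^{3/2}$ samples, or $d^2$ for odd folding functions. Just beyond that point, a generic manifold can be learned in polynomial time.

Several questions remain. Theorem 1 needs a polynomially small amount of noise in the training set, and it does not cover gradient descent run for polynomially many steps. The learner of Theorem 2 is a spectral algorithm. We have not shown that a low-degree polynomial, or gradient descent on a standard network, reaches the same threshold.

## Appendix A. Cumulants of the Hidden Manifold Model

Constants $C$ may change from line to line. They never depend on $d$, $n$ or the order of a cumulant. We fix $C_0$ such that $\|R\|\le C_0$ with probability $1-o(1)$. Tensors carry the Frobenius norm $\|\cdot\|_F$.

Let $\pi$ map $\{1,\dots,j\}$ onto $\{1,\dots,V\}$. We view $\pi$ as attaching $j$ *legs* to $V$ vertices. For $b\in[\frac12,2]$ and a symmetric matrix $Z$, define
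$$\Psi_\pi(Z)=\kappa\big(\sigma(g_{\pi(1)}),\dots,\sigma(g_{\pi(j)})\big),\qquad g\sim\mathcal N(0,bI_V+Z).$$
Monomials in the entries of $Z$ correspond to multigraphs on the $V$ vertices, with self-loops allowed.

**Lemma A.1.** *Let $m\ge\max(j,2)$.*

1. *The Taylor coefficient of a multigraph with $E$ edges has modulus at most $m^{Cj}(10m)^E$.*
2. *It vanishes unless the multigraph is connected. For odd $\sigma$, it also vanishes unless the degree plus the number of legs is even at every vertex.*
3. *Suppose $0\preceq bI+Z\preceq C_0I$ and $\max|Z_{vw}|\le\zeta$. The remainder after total degree $T$ is at most $3m^{Cj}(20m\zeta)^{T+1}$.*

*Proof.* If $Z$ is complex with $|Z_{vw}|\le1/(10m)$, then $\|Z\|\le1/10$. The Gaussian density of any $V'$ of the coordinates is analytic on this polydisc, with modulus at most $C^{V'}e^{-3\|g\|^2/16}$. The moment–cumulant formula then gives $|\Psi_\pi|\le m^{Cj}$. Cauchy's estimate proves part 1.

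If $Z$ is block diagonal, $\Psi_\pi(Z)=0$ by independence. If $\sigma$ is odd, changing the sign of $g_v$ multiplies $\Psi_\pi$ by $(-1)^{|\pi^{-1}(v)|}$. These two facts prove part 2.

Cauchy's estimate in one variable bounds the homogeneous part of degree $E$ by $m^{Cj}(10m\zeta)^E$. If $20m\zeta\le1$, sum the tail of the series. Otherwise, bound the Taylor polynomial term by term, and use $|\Psi_\pi(Z)|\le m^{Cj}$, which follows from Hölder's inequality. ∎

Write $T_j=\sum_ie_i^{\otimes j}$. For a polynomial $\chi(\lambda_1,\dots,\lambda_j)$, let $\chi(R)$ be the operator on $j$-tensors in which $\lambda_i$ acts as $R$ on the $i$-th index. Define the multi-affine polynomial
$$\chi_r(\lambda_1,\dots,\lambda_r)=\kappa\big(\sigma(G)+\nu(\lambda_1-1)G,\ \dots,\ \sigma(G)+\nu(\lambda_r-1)G\big).$$
Assumption 2 says that $\chi_r(0)\ne0$.

**Lemma A.2.** *Let $0\preceq R\preceq C_0I$ and $\max|(R-I)_{ii'}|\le\zeta$. Let $K_j$ be the $j$-th cumulant tensor of $\sigma(g)$, where $g\sim\mathcal N(0,R)$. Then*
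$$\|K_1\|^2+\|K_2-\Sigma_R\|_F^2+\|K_r-\chi_r(R)T_r\|_F^2\le C(1+d\zeta^2)^4.$$

*Proof.* Apply Lemma A.1 with $b=1$ and $Z=R-I$. It suffices to show that an entry with $V$ distinct indices has error $O(\zeta^V)$, since there are $O(d^V)$ such entries. Up to this error, only trees contribute.

With at most three legs, each tree is a star whose leaves have one leg each. With four legs and odd $\sigma$, the parity rule forces the same shape.

To find the coefficient of a star with center $i$, make the leaf variables conditionally independent given $g_i$. Their mutual correlations are then of second order and do not affect this coefficient. Each leaf $\sigma(g_{i'})$ may be replaced in the cumulant by $\mathbb E[\sigma(g_{i'})\mid g_i]=\nu Z_{ii'}g_i+O(Z_{ii'}^2)$.

The resulting terms are those of $\chi_r(R)T_r$, expanded in $R-I$, in which the center and leaves have distinct indices. Terms with coinciding indices are $O(\zeta^V)$. The term in which every leg is a leaf has coefficient $\nu^r\kappa(G,\dots,G)=0$. The same computation gives the statements for $K_1$ and $K_2$. ∎

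## Appendix B. Proof of Theorem 1

### B.1 Reduction to Haar cumulants

Let $O$ be a Haar orthogonal matrix independent of $M$, with columns $o_1,\dots,o_d$. Rotating all data and $F_{\rm lin}$ by $O$ changes neither side of the identity in Theorem 1.

The matrix $OM$ is independent of $O$, and hence so is $\Gamma=ORO^T$. A rotated data point is
$$x=O\sigma(O^Tg),\qquad g\sim\mathcal N(0,\Gamma).$$
Put $b=\operatorname{tr}\Gamma/d$. With probability $1-o(1)$,
$$\|\Gamma\|\le C_0\quad\text{and}\quad|b-1|\le d^{-1/2}.\tag{3}$$

We condition on such a $\Gamma$, on the unit vector $u=O\mathbf 1/\sqrt d$, and on the learner's seed. Put $Q=I-uu^T$, $\Gamma^\circ=\Gamma-bI$ and $Z=O^T\Gamma^\circ O$. Then
$$o_i=d^{-1/2}u+O'e_i,\tag{4}$$
where $O'$ is a uniformly random isometry from $\mathbf 1^\perp$ onto $u^\perp$, extended by zero. Concentration on the orthogonal group shows that $\zeta=\max|Z_{ij}|$ satisfies
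$$\mathbb E\zeta^w\le d^2(Cw/d)^{w/2}\qquad(w\ge2).\tag{5}$$

In this appendix, $K_j$ is the $j$-th cumulant tensor of $x$ given $O$. It is a random tensor. For odd $\sigma$, it vanishes when $j$ is odd.

**Proposition B.1.** *There is $c_1>0$ such that the following holds for large $d$. Let $m=m_1+\dots+m_s\le d^{c_1}$, and suppose that $s\ge2$ or $m\ge3$. Let $s_0$ be the number of indices with $m_i\le2$. Then*
$$\|\kappa(K_{m_1},\dots,K_{m_s})\|_F\le m^{Cm}d^{1-W},\qquad W=\frac m4+\frac{s_0}2.$$

**Proof of Theorem 1, given Proposition B.1.** Call the test point $x_0$, and put $\rho=x_0-\Lambda_\Gamma y$. Collect all observations in a vector $\mathbf y=(y,X)$. Each coordinate of $\mathbf y$ contains independent Gaussian noise of variance at least $\delta_0=\min(\delta,h)$.

For a scalar polynomial $f$ of degree at most $k=d^c$, we have
$$\mathbb E[\rho_if]=\sum_\alpha\frac{\kappa(\rho_i,\mathbf y^\alpha)}{\alpha!}\,\mathbb E\partial^\alpha f,\qquad 
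\sum_\alpha\frac{\delta_0^{|\alpha|}}{\alpha!}(\mathbb E\partial^\alpha f)^2\le\mathbb Ef^2.$$
Here $\mathbf y^\alpha$ lists each coordinate with its multiplicity in $\alpha$. The first formula is the cumulant expansion. The second is Bessel's inequality for the Hermite polynomials of the noise. For vector-valued $f$, Cauchy–Schwarz gives the inequality of Schramm and Wein:
$$|\mathbb E\langle\rho,f\rangle|^2\le\mathcal S\,\mathbb E\|f\|^2,\qquad 
\mathcal S=\sum_i\sum_{|\alpha|\le k}\frac{\kappa(\rho_i,\mathbf y^\alpha)^2}{\alpha!\,\delta_0^{|\alpha|}}.\tag{6}$$

We claim that $\mathcal S=O(d^{3/4})$ if $c$ is small.

Note that $\|I-a\Lambda_\Gamma\|\le1$, and that
$$\mathbb E\rho=(I-a\Lambda_\Gamma)\mathbb EK_1,\qquad 
\mathrm{Cov}(\rho,y)=a(I-a\Lambda_\Gamma)(\mathbb EK_2+\mathrm{Cov}K_1-\Sigma_\Gamma).$$
By Lemma A.2 and (5), these terms contribute at most $\delta_0^{-1}(\log d)^C$ to $\mathcal S$.

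The Gaussian noise drops out of every other cumulant. The remaining terms with $|\alpha|=m-1$ therefore contribute at most
$$\delta_0^{-m}\sum_{l_1,\dots,l_{m-1}=0}^n\|\kappa(x_0,x_{l_1},\dots,x_{l_{m-1}})\|_F^2,\tag{7}$$
where $l_1=0$ is omitted if $m=2$.

Given $O$, the samples are independent. By the law of total cumulance, each tensor in (7) is a sum of tensors $\kappa(K_{m_1},\dots,K_{m_s})$. The sum runs over partitions of the $m$ positions such that the sample label is constant on each block. There are at most $m^m$ partitions. One with $s$ blocks is compatible with at most $(n+1)^{s-1}$ label sequences. Hence (7) is at most
$$(m^C/\delta_0)^m\max\,(n+1)^{s-1}d^{2-2W}.$$

A block of size $1$, $2$ or $3$ contributes $\frac34$, $1$ or $\frac34$ to $W$, respectively. A larger block contributes at least $1$. For odd $\sigma$, only even blocks occur. In both cases $s\le4W/r$. With $\theta=(n+1)/d^{r/2}\le2d^{-\epsilon}$, we get
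$$(n+1)^{s-1}d^{2-2W}\le d^{2-r/2}\,\theta^{4W/r-1}\le\sqrt d\;\theta^{(m/4-1)_+}.$$
For small $c$, each $m\ge8$ thus contributes at most $2^{-m}\sqrt d$. The values $m<8$ contribute at most $C\delta_0^{-7}\sqrt d$. This proves the claim.

Lemma A.2 also gives $\mathbb E\|\rho\|^2=\operatorname{tr}\varphi(\Gamma)+o(d)$.

Now remove the conditioning. Since $\mathbb E\|\rho\|^4=O(d^2)$, the complement of (3) contributes $o(d)$ to $\mathbb E\|\rho\|^2$. Apply (6) on the event (3), and Cauchy–Schwarz on its complement. For $f=F-F_{\rm lin}$, this gives
$$\mathbb E\|\rho\|^2=d\,\mathcal R_{\rm lin}+o(d),\qquad|\mathbb E\langle\rho,f\rangle|\le o(\sqrt d)\,(\mathbb E\|f\|^2)^{1/2}.$$
Expanding $\mathbb E\|\rho-f\|^2$ proves the theorem. ∎

### B.2 Joint cumulants of diagrams

A *diagram* is a connected multigraph, self-loops allowed, with ordered legs attached to its vertices and at least one leg per vertex. Each edge $e$ carries a symmetric traceless matrix $A_e$, and each leg $\ell$ carries a matrix $A_\ell$. These matrices are deterministic given $(\Gamma,u)$ and have norm at most $C$. The value of the diagram is the tensor
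$$N=\sum_{(i_v)\in[d]^V}\ \prod_{e=vw}o_{i_v}^TA_eo_{i_w}\ \bigotimes_\ell A_\ell\,o_{i_{v(\ell)}},$$
where $v(\ell)$ is the vertex of the leg $\ell$.

- A diagram is *small* if it has at most two legs.
- It is *special* if it consists of two vertices joined by two edges, with one leg at each vertex, and one of these legs carries $Q$. The vertex of that leg is *marked*.
- It is *admissible* if it is not small, or has a self-loop, or has three parallel edges, or is special.

**Lemma B.2.** *Let $N_1,\dots,N_s$ be admissible diagrams with $m\ge2$ legs and $E$ edges in total, of which $s_0$ diagrams are small. Put $H=m+2E$ and assume $d>H^2$. Then*
$$\|\kappa(N_1,\dots,N_s)\|_F\le H^{CH}\min\big\{d^{\,1-m/4-s_0/2},\ d^{\,m-E/2}\big\}.$$

*Proof.* **Step 1: the Weingarten formula.** A column of $O$ occurs at $H$ places, which we call *ends*: one for each leg and two for each edge. Substitute (4) at every end, and fix one of the $2^H$ resulting terms. Call an end *live* if it received $O'e_i$. By the symmetry $O'\to-O'$, we may assume that the number of live ends is even, say $2L$.

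Put $d'=d-1$. The formula of Collins and Śniady (2006) gives
$$\mathbb E\prod_\tau(O')_{j_\tau i_\tau}=\sum_{p,q}\mathrm{Wg}(p,q)\prod_{\{\tau,\tau'\}\in p}Q_{j_\tau j_{\tau'}}\prod_{\{\tau,\tau'\}\in q}\Big(\mathbb 1_{i_\tau=i_{\tau'}}-\frac1d\Big).$$
Here $p,q$ are pairings of the live ends, and $\mathrm{Wg}$ is the inverse of the matrix $(d'^{\,|p\vee q|})_{p,q}$. We write $\vee$ for the join of partitions and $|\cdot|$ for the number of blocks.

A *path* from $q$ to $p$ is a sequence of pairings $q=p_0\ne p_1\ne\dots\ne p_j=p$, with $j\ge0$. Its length is $\mathrm{len}=\sum_i(L-|p_i\vee p_{i+1}|)$, and its sign is $(-1)^j$. We have the standard identity
$$\sum_{p'}w^{L-|p\vee p'|}=\prod_{i=0}^{L-1}(1+2iw).$$
At $w=H^{-2}$ the right side is at most $e^{1/4}<3/2$. It follows that
$$\sum_{\text{paths from }q}H^{-2\,\mathrm{len}}\le2.\tag{8}$$
The Neumann series therefore converges absolutely, and gives
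$$\mathrm{Wg}(p,q)=d'^{-L}\sum_{\text{paths }q\to p}\mathrm{sign}\cdot d'^{-\mathrm{len}}.$$

**Step 2: only connecting paths remain.** Let $\pi$ be a partition of the $s$ diagrams. Restrict the matrix $(d'^{\,|p\vee q|})$ to pairings with no pair between different blocks of $\pi$. The restricted matrix is the tensor product of the matrices of the blocks. So the product of the expectations over the blocks is the same sum as in Step 1, restricted to paths all of whose pairings respect $\pi$.

The joint cumulant weights these products by $(-1)^{|\pi|-1}(|\pi|-1)!$. By Möbius inversion, it is the sum over *connecting* paths, meaning those whose pairings together link all $s$ diagrams.

**Step 3: the size of one term.** For a partition $\mathcal P$ of the live ends, identify any two vertices that have ends in a common block. Let $[\mathcal P]$ be the number of vertices that remain.

The sum over the indices $(i_v)$ of the product over $q$ has modulus at most $2^Hd^{[q]}$. Indeed, each choice of a factor $-1/d$ removes one constraint, which frees at most one index.

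The pairing $p$ glues edges and legs into closed cycles and open strings. It inserts $Q$ at each pair, and the ends that are not live carry $u$.

- A closed cycle with one edge gives $\operatorname{tr}(A_eQ)=-u^TA_eu=O(1)$.
- A closed cycle with at least two edges gives $O(d)$. We call it a *$p$-cycle*, and let $\ell(p)\le E/2$ be the number of these.
- A string joining two legs has Frobenius norm $O(\sqrt d)$. Any other string has norm $O(1)$.

The implied constants multiply to at most $C^H$. Together, the factors $d^{-1/2}$ from (4) and $d'^{-L}$ are at most $C^Hd^{-E-m/2}$. A path therefore contributes a tensor of norm at most
$$C^H\,d^{\,[q]+\ell(p)-E-m/4}\;d'^{-\mathrm{len}}.\tag{9}$$
Since $[q]\le m$, summing with (8) proves the second bound of the lemma.

**Step 4: counting cycles.** We claim that every connecting path with a non-zero contribution satisfies
$$\mathrm{len}\ge[q]+\ell(p)-E-1+s_0/2.\tag{10}$$

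Let $s_1$ be the number of special diagrams in which $p$ pairs the two edge ends at the marked vertex. None of these $s_1$ pairs belongs to $q$. To see this, note that the leg at a marked vertex is live, because $Qu=0$. If $q$ contained the pair, the index $i$ of that vertex would appear in a single non-constant factor $\mathbb 1_{i=i'}-1/d$. That factor sums to zero over $i$.

Let $q^*$ be the join of $q$ with these $s_1$ pairs. The pairs link the blocks of $q$ into paths and into cycles of length at least two. Hence $|q^*|\le L-s_1/2$. Also $[q^*]=[q]$, because each added pair lies at a single vertex.

Let $\mathcal P$ be the join of all pairings on the path. It is coarser than $q^*$. Joining $p_{i+1}$ to a partition coarser than $p_i$ removes at most $L-|p_i\vee p_{i+1}|$ blocks. Hence $|\mathcal P|\ge L-\mathrm{len}$, and
$$[\mathcal P]\ge[q^*]-(|q^*|-|\mathcal P|)\ge[q]-\mathrm{len}+s_1/2.\tag{11}$$

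Identify vertices according to $\mathcal P$. Since the path is connecting, this produces a connected multigraph with $[\mathcal P]$ vertices and $E$ edges. Its cycle space over $\mathbb F_2$ has dimension $E-[\mathcal P]+1$. It contains the $p$-cycles, which are disjoint sets of edges.

In each of the other $s_0-s_1$ small diagrams, we select a set of one or two edges that lies in this cycle space and is not a $p$-cycle.

- If the diagram has a self-loop, select it.
- If it has parallel edges $e_1,e_2,e_3$, at most one of $\{e_1,e_2\}$ and $\{e_1,e_3\}$ is a $p$-cycle. Select one that is not.
- If it is special, select its two edges, unless they form a $p$-cycle. In that case $p$ pairs ends at different vertices, since the diagram is not counted in $s_1$. The two vertices are then identified, and we select a single edge.

The selected sets are disjoint. Consider the edge sets that are both unions of $p$-cycles and unions of selected sets. This family is closed under intersection and symmetric difference, so it is spanned by disjoint minimal members. Each minimal member contains at least two selected sets, because no single selected set is a union of $p$-cycles. The family thus has dimension at most $(s_0-s_1)/2$.

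The $p$-cycles and the selected sets together span a subspace of the cycle space. Therefore
$$E-[\mathcal P]+1\ge\ell(p)+(s_0-s_1)/2.$$
Combined with (11), this proves (10).

**Step 5: summation.** Let $\lambda\le2H$ be the positive part of the right side of (10). For fixed $p,q$, (8) bounds the sum of $d'^{-\mathrm{len}}$ over contributing paths by $2(H^2/d')^\lambda$. Insert this into (9), and sum over the at most $H^H$ choices of $(p,q)$. This proves the first bound. ∎

### B.3 Proof of Proposition B.1

**Truncation.** In the basis $(o_i)$, each entry of $K_j$ is a function $\Psi_\pi$ of a principal submatrix of $Z$. Let $\bar K_j$ be obtained by truncating each entry at degree $T=12m$.

For $j\le m\le d^{c_1}$ with $c_1$ small, Lemma A.1 and (5) give
$$\big(\mathbb E\|K_j-\bar K_j\|_F^m\big)^{1/m}\le3m^{Cj}\,d^{j/2+1}\,(Cm^2/\sqrt d)^{12m+1}\le d^{-2m}.$$
Also $\|K_j\|_F\le m^{Cj}d^{j/2}$. By multilinearity and Hölder's inequality, replacing every $K_{m_i}$ by $\bar K_{m_i}$ changes the joint cumulant by at most $m^{Cm}d^{-3m/2}$. This is within the claimed bound, since $W\le3m/4$.

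**Expansion in diagrams.** The tensor $\bar K_j$ is a sum over connected multigraphs whose vertices have distinct indices. Möbius inversion turns it into a linear combination of unrestricted sums, at the cost of a factor $j!$ in the coefficients. These sums are diagrams with $\Gamma^\circ$ on every edge and $I$ on every leg.

Only four such diagrams are not admissible. Three are deterministic:
$$\sum_io_i=\sqrt d\,u,\qquad\sum_io_io_i^T=I,\qquad\sum_{i,j}Z_{ij}o_io_j^T=\Gamma^\circ.$$
The fourth is $B=\sum_{i,j}Z_{ij}^2\,o_io_j^T$. Write $(\Gamma^\circ)^2=b'I+A$ with $A$ traceless. Since $u^To_i=d^{-1/2}$ for every $i$, and $\sum_iZ_{ij}^2=o_j^T(\Gamma^\circ)^2o_j$,
$$B=QB+b'\,uu^T+\sum_j(o_j^TAo_j)\,(uu^To_j)\,o_j^T .$$
These three terms are a special diagram, a constant, and a diagram with a self-loop.

Small diagrams occur only when $s\ge2$, and then constants do not affect the cumulant. So $\kappa(\bar K_{m_1},\dots,\bar K_{m_s})$ is a linear combination of joint cumulants of admissible diagrams, with $E\le12m^2$ edges in total. By Lemma A.1, the coefficients of the terms with $E$ edges have total modulus at most $m^{C(m+E)}$.

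**Conclusion.** For $E\le8m$, the first bound of Lemma B.2 gives a total of at most $m^{Cm}d^{1-W}$. For $E>8m$, the second bound gives
$$E^{CE}d^{\,m-E/2}\le(E^Cd^{-1/4})^E\,d^{-m}\le2^{-E}d^{-m},$$
provided $c_1$ is small. Summing over $E$ completes the proof. ∎

## Appendix C. Proof of Theorem 2

The learner uses only tensor contractions, spectral decompositions and isotropic randomness. It is therefore equivariant, and we analyze it in the original coordinates. We may assume $n=\lceil d^{r/2+\epsilon}\rceil$. We split the samples into a bounded number of independent batches.

By orthogonal invariance and concentration, the following hold with probability $1-o(1)$, for each fixed polynomial $f$:
$$\|R\|\le C_0,\quad\max|(R-I)_{ij}|\le C\sqrt{\tfrac{\log d}{d}},\quad\max\Big|f(R)_{ij}-\mathbb 1_{i=j}\int f\,d\mu\Big|=o(1).\tag{12}$$
We condition on such an $M$. All estimates below hold with probability $1-o(1)$. We write $U\prec b$ if, for all fixed $\tau,K>0$, we have $U\le d^\tau b$ with probability $1-O(d^{-K})$.

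The errors in Lemma A.2 are $\prec1$. The samples are $C$-Lipschitz functions of standard Gaussian vectors, so they satisfy Gaussian concentration and a Poincaré inequality. The training noise does not affect $K_3$ or $K_4$.

Let $\hat\Sigma$ be the sample covariance. Define $\hat R$ by clipping the spectrum of $\nu^{-2}(\hat\Sigma-(1-\nu^2+\delta)I)$ to $[0,C_0]$. Then
$$\|\hat R-R\|_F^2\le Cd^2/n+o(d).\tag{13}$$

### C.1 Estimating the tensor $T_4$

We regard a 4-tensor as a $d^2\times d^2$ matrix whose rows are given by the first two indices.

**Lemma C.1.** *There is a known multi-affine polynomial $\chi$ with $\chi(0)\ne0$, and a polynomial-time statistic $\hat S_0$, such that*
$$\hat S_0=\chi(R)T_4+\mathcal A+\mathcal B,\qquad\|\mathcal A\|_F^2=o(d),\qquad\|\mathcal B\|_{\rm op}=o(1).$$

*Proof.* **Case $r=4$.** The samples are centered. Let $\Sigma$ be their covariance. Then
$$\mathrm{Cov}(\tilde x_i\tilde x_j,\tilde x_k\tilde x_l)=(K_4)_{ijkl}+\Sigma_{ik}\Sigma_{jl}+\Sigma_{il}\Sigma_{jk}.$$
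By the Poincaré inequality, this matrix has bounded operator norm. Also $\|\tilde x\otimes\tilde x\|^2\prec d^2$. After truncation, the matrix Bernstein inequality (Tropp, 2012) shows that the sample covariance of $\tilde x\otimes\tilde x$ has operator-norm error $\prec d/\sqrt n$.

Subtract the two product terms, with $\hat\Sigma$ in place of $\Sigma$. This adds an error $o(1)$ in operator norm. Lemma A.2 gives the claim with $\chi=\chi_4$.

**Case $r=3$.** From three independent samples, form $w=6^{-1/3}(2\tilde x-\tilde x'-\tilde x'')$. It is centered, and $\mathbb Ew^{\otimes3}=K_3=:K$. Let $\hat K,\hat K'$ be the empirical third moments of two independent batches of such vectors. For a 3-tensor $A$, let $A(v)$ be the matrix obtained by contracting its first index with $v$. Set
$$\hat S_0=\sum_i\hat K(e_i)\otimes\hat K'(e_i).$$

Suppose $A(w)$ is a symmetric matrix, linear in $w$, with $\|A(w)\|\prec b$. After truncation, $A(w)\otimes ww^T$ has norm $\prec bd$ and second moment of norm $\prec b^2d$. For a batch of size $n'\asymp n$, matrix Bernstein gives
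$$\Big\|\frac1{n'}\sum_lA(w_l)\otimes w_lw_l^T-\mathbb E[A(w)\otimes ww^T]\Big\|\prec b\sqrt{d/n}.\tag{14}$$

By Lemma A.2, $K(w)$ is a bounded combination of matrices $R^{\alpha}\operatorname{diag}(R^{\beta}w)R^{\gamma}$, with exponents in $\{0,1\}$, plus a remainder of Frobenius norm $\prec1$. So $\|K(w)\|\prec1$.

Apply (14) to the scalar $A(w_l)=\langle v,w_l\rangle$, where $\|v\|\prec\sqrt d$. This shows that $\|\hat K(w)\|\prec1+d/\sqrt n$ for an independent $w$. Now apply (14) with $A=K$, and, conditionally on the first batch, with $A=\hat K$. We obtain
$$\Big\|\hat S_0-\sum_iK(e_i)\otimes K(e_i)\Big\|_{\rm op}\prec\sqrt{d/n}+d^{3/2}/n .$$

The $d\times d^2$ flattening of $\chi_3(R)T_3$ has bounded norm. Replacing $K$ by $\chi_3(R)T_3$ in the last sum thus costs $\prec1$ in Frobenius norm. The result is a combination of terms
$$(R^\alpha\otimes R^{\alpha'})\Big[\sum_{i,j}(R^{\beta+\beta'})_{ij}\;e_ie_i^T\otimes e_je_j^T\Big](R^\gamma\otimes R^{\gamma'}).$$
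The bracket is a diagonal matrix. By (12), it equals $(\int\lambda^{\beta+\beta'}d\mu)\,T_4$ up to $o(1)$ in operator norm. This proves the claim with
$$\chi(\lambda_1,\dots,\lambda_4)=\int\chi_3(\lambda,\lambda_1,\lambda_3)\,\chi_3(\lambda,\lambda_2,\lambda_4)\,d\mu(\lambda).$$
Finally $\chi(0)>0$, since $\chi_3(\cdot,0,0)$ is a non-zero affine function and $\mu$ is not a point mass. ∎

The matrix $S=\chi(R)T_4$ has rank at most $4d$. Let $\hat S$ be the best approximation of $\hat S_0$ of rank at most $4d$. Its optimality gives $\|\hat S-S\|_F^2\le2\langle\hat S-S,\mathcal A+\mathcal B\rangle$. Hence
$$\|\hat S-S\|_F\le2\|\mathcal A\|_F+2\sqrt{8d}\,\|\mathcal B\|_{\rm op}=o(\sqrt d).$$

We next divide by $\chi$. Since $\chi(0)\ne0$ and $\mu$ has a density away from $0$, we have $\chi\ne0$ almost everywhere for $\mu^{\otimes4}$. For any $\beta>0$ there is thus a polynomial $f$ with $\int(1-f\chi)^2d\mu^{\otimes4}\le\beta^3/2$. Put $\hat T=f(\hat R)\hat S$.

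By (12), every fixed polynomial $g$ satisfies $\|g(R)T_4\|_F^2=d\int g^2d\mu^{\otimes4}+o(d)$. Also, applying a matrix $\Delta$ to one index of $T_4$ gives a tensor of norm $\|\Delta\|_F$. By (13), replacing $\hat R$ with $R$ therefore costs $o(\sqrt d)$. We conclude that
$$\|\hat T-T_4\|_F^2\le\beta^3d.\tag{15}$$

### C.2 Recovering the axes

**Lemma C.2.** *For every $\gamma\in(0,\frac12)$ there is $\beta>0$ with the following property. From a tensor satisfying (15), one can compute in polynomial time an orthogonal matrix $\hat O$ such that $\|\hat O-\Pi\|_F^2\le C\gamma d$ for some signed permutation matrix $\Pi$.*

*Proof.* **Clipping.** Clip at $1$ the singular values of the $d\times d^3$ flattening along the first index. Then do the same along the second index. Each operation is a projection onto a convex set containing $T_4$, so (15) persists. The second operation applies a contraction to one index, so both flattenings now have norm at most $1$.

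Call $i$ *good* if $\|\hat T(\cdot,\cdot,e_i,e_i)-e_ie_i^T\|_F\le\beta$. All but $\beta d$ indices are good. On the unit sphere, the function $1-\langle\hat T,v^{\otimes4}\rangle$ is non-negative and has bounded second derivatives. For good $i$ and unit $v$, it follows that
$$1-\langle\hat T,v^{\otimes4}\rangle\le2\beta+C\|v\mp e_i\|^2.\tag{16}$$

**A list of candidates.** Contract the last two indices of $\hat T$ with a standard Gaussian matrix $\Xi$, and record the top left singular vector. By the matrix Gaussian series inequality, the contraction has expected norm at most $C\sqrt{\log d}$. By Jensen's inequality, this remains true when $\Xi_{ii}$ is set to zero.

With probability at least $d^{-C/\beta^2}$, that part has norm at most $C\sqrt{\log d}$ while $\Xi_{ii}\ge\beta^{-1}\sqrt{\log d}$. For good $i$, the recorded vector is then within $C\beta$ of $\pm e_i$. Polynomially many repetitions give a list that contains such a vector for every good $i$.

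**Selection.** Suppose orthonormal vectors $u_1,\dots,u_j$ have been chosen. Project each candidate onto their orthogonal complement and normalize it. Let $u_{j+1}$ maximize $\langle\hat T,v^{\otimes4}\rangle$ among the results. If all projections vanish, take a random unit vector in the complement.

Let $i(j)$ be the index of the largest coordinate of $u_j$ in modulus. Put $\varepsilon_j=1-(u_j)_{i(j)}^2$ and $U_j=\varepsilon_1+\dots+\varepsilon_j$. Then
$$\varepsilon_j\le1-\langle T_4,u_j^{\otimes4}\rangle\le1-\langle\hat T,u_j^{\otimes4}\rangle+|\langle\hat T-T_4,u_j^{\otimes4}\rangle|.$$
The tensors $u_j^{\otimes4}$ are orthonormal, so the last terms sum to at most $\beta d$.

Take $\beta\le\gamma$ and $j\le(1-2\gamma)d$. At least $\gamma d$ good indices $i$ lie outside $\{i(1),\dots,i(j)\}$. The squared projections of these $e_i$ on $\operatorname{span}(u_1,\dots,u_j)$ sum to at most $U_j$. So one of them is at most $U_j/(\gamma d)$. Applying (16) to its projected candidate gives
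$$1-\langle\hat T,u_{j+1}^{\otimes4}\rangle\le C\beta+CU_j/(\gamma d).$$
If that candidate projects to zero, the bound holds trivially for large $C$.

Gronwall's inequality gives $U_j\le Ce^{C/\gamma}\beta d$, which is at most $\gamma d$ for small $\beta$. By orthonormality, the indices $i(j)$ with $\varepsilon_j<\frac12$ are distinct. Stop at $j=\lfloor(1-2\gamma)d\rfloor$ and complete the basis at random. The resulting matrix has the stated property. ∎

**Signs.** When $r=3$, we must also orient the axes. Let $f(\lambda)=1-\psi_D(\lambda-1)$, so that $\int f\,d\mu=1$ and $\int\lambda f\,d\mu=0$. Since $\chi_3$ is multi-affine, (12) and Lemma A.2 give
$$\langle K_3,(f(R)e_i)^{\otimes3}\rangle=\chi_3(0)+o(1)$$
for all but $o(d)$ indices $i$.

Orient each $u_j$ so that the mean of $\langle f(\hat R)u_j,w\rangle^3$ over a fresh batch has the sign of $\chi_3(0)$. This mean has variance $O(1/n)$. The cubic form of $K_3$ is $C$-Lipschitz on bounded sets, because $w$ is subgaussian. By (13) and Lemma C.2, at most $C\gamma d$ signs are wrong. Thus, when $r=3$, we may take $\Pi$ to be an unsigned permutation.

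### C.3 The denoiser

Start from $\omega^0=m^0=0$ and iterate, with the functions $\phi_j$ acting entrywise:
$$f^j=\phi_j(y,\omega^j),\qquad m^{j+1}=b_j(Rf^j+c_jm^j),\qquad\omega^{j+1}=m^{j+1}-b_jf^j.\tag{17}$$
After $L$ steps, output $\Phi_R(y)=\phi_{\rm out}(y,\omega^L)$. This is generalized AMP for a Gaussian prior, written in the ambient space. We take $b_j=v_{j+1}$ and $c_j=-\mathbb E\,\partial_\omega\phi_j(Y,\Omega_j)/\psi_D$.

We use the state evolution theorem for Lipschitz functions (Rangan, 2011; Javanmard and Montanari, 2013). It states that the empirical law of the coordinates of $(M\xi/\sqrt D,\,y,\,\omega^j)$ converges, with second moments, to that of $(G,Y,\Omega_j)$. Here $(G,\Omega_j)$ is centered Gaussian and independent of $Z$. Its covariance is given by
$$\mathbb E[G\Omega_{j+1}]=\frac{b_j}{\psi_D}\mathbb E[\mathsf S\phi_j],\qquad 
\mathrm{Var}(\Omega_{j+1}\mid G)=\frac{b_j^2}{\psi_D}\mathbb E\phi_j^2,\qquad \mathsf S=\frac{a\sigma'(G)Z}{\sqrt h}.$$

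For $\phi_j=\mathbb E[\mathsf S\mid Y,\Omega_j]$, this recursion is (2). With $\phi_{\rm out}=\mathbb E[\sigma(G)\mid Y,\Omega_L]$, the scalar risk is $e(v_L)$. Choose $L$ with $e(v_L)\le\mathcal R_{\rm AMP}+\eta/4$.

Approximate these functions in $L^2$ by bounded Lipschitz ones, starting from the last. Each step of the recursion is continuous in the previous covariance, so we can keep the limiting risk below $\mathcal R_{\rm AMP}+\eta/2$. We adjust constants so that $\mathbb E\phi_j(Y,\Omega_j)=0$. For odd $\sigma$, we take all these functions to be odd.

Apply the same theorem to two independent copies of $(\xi,z)$ that share $M$. Their limiting variables remain independent, because $\mathbb E\phi_j=0$. The expected inner product of the two copies of $f^j$ is therefore
$$\mathbb E\big\|\mathbb E[f^j\mid M]\big\|^2=o(d).\tag{18}$$

The learner outputs
$$F(y)=\hat O\,\Phi_{\hat O^T\hat R\hat O}(\hat O^Ty).\tag{19}$$
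The recursion commutes with permutations, and with sign changes when $\sigma$ is odd. So we may assume $\Pi=I$. The matrices $\hat O-I$ and $\hat O^T\hat R\hat O-R$ then have bounded operator norm and squared Frobenius norm at most $C\gamma d$.

Let $\Delta$ be one of these matrices or its transpose. Let $U$ be $x$, $y$, or an iterate $f^j$ of (17). Given $M$, the vector $U$ is independent of $\Delta$, and
$$\mathbb E_U\|\Delta U\|^2\le\|\Delta\|_F^2\,\|\mathrm{Cov}\,U\|+\|\Delta\|^2\,\|\mathbb EU\|^2 .$$
By the Poincaré inequality, Lemma A.2 and (18), this is at most $C\gamma d+o(d)$ on average over $M$.

Induction along (17) gives $\mathbb E\|F-\Phi_R\|^2\le C_\eta\gamma d+o(d)$. Events of probability $o(1)$ are harmless, because $\phi_{\rm out}$ is bounded. Choosing $\gamma$ small proves Theorem 2. ∎

## Appendix D. Other Proofs

**Convergence of (2).** Gaussian integration by parts gives $\mathbb E[\mathsf S\mid Y,\Omega]=(\mathbb E[G\mid Y,\Omega]-\Omega)/v$. Hence $J(v)=\mathbb E\big(\mathbb E[\mathsf S\mid Y,\Omega]\big)^2$.

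Realize $\Omega$ and $G$ as a Brownian motion at times $1-v$ and $1$. A smaller $v$ then means conditioning on more information. So $J$ is non-increasing and bounded by $\mathbb E\mathsf S^2$, and $e$ is non-decreasing. Both are continuous on $(0,1]$. It follows that $v_j$ decreases to a positive fixed point of (2).

**Proof of Lemma 3.** The lower bound on $\mathcal R_{\rm lin}$ is $\varphi(0)$, and $\varphi$ is increasing.

Next, $J(1)=\mathrm{Var}\,\mathbb E[G\mid Y]\ge a^2\nu^2$. Thus $v_{\rm AMP}\le v_1\le\psi_D/(a^2\nu^2)$. The estimator $\sigma(\Omega)$ shows that $e(v)\le\mathrm{Lip}(\sigma)^2v$, which gives the upper bound.

For the strict inequality, put $\gamma=a^2\nu^2/(1-a^2\nu^2)$. Let $\bar v\in(0,1)$ solve
$$v+\frac{\gamma v}{\psi_D(1+\gamma v)}=1.$$
The Marchenko–Pastur equation says that $\int\frac{\lambda}{1+\gamma\lambda}d\mu=\frac{\bar v}{1+\gamma\bar v}$. Since $\varphi$ is affine in $\lambda/(1+\gamma\lambda)$, we get $\mathcal R_{\rm lin}=\varphi(\bar v)$.

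The best linear estimate of $G$ from $(Y,\Omega)$ has error $v/(1+\gamma v)$. Hence $J(v)\ge\gamma/(1+\gamma v)$, and so $v_{\rm AMP}\le\bar v$. The best linear estimate of $\sigma(G)$ has error $\varphi(v)$. Therefore
$$\mathcal R_{\rm AMP}\le e(\bar v)\le\varphi(\bar v)=\mathcal R_{\rm lin}.$$

Equality would force $\mathbb E[\sigma(G)\mid Y,\Omega]$ to equal the linear estimate $bY+b'\Omega$, whose coefficient satisfies $ab<1$. Conditioning on $\Omega$ would then make $\mathbb E[\sigma(G)\mid\Omega]$ linear. Since $\bar v<1$, the Hermite expansion shows that $\sigma$ would be linear. This contradicts Assumption 2. ∎

**Proof of Corollary 4.** Appendix C.3 shows that $\limsup\mathcal R^*\le\mathcal R_{\rm AMP}$. Part (a) follows from (1), Theorem 1 and Lemma 3.

For part (b), Barbier et al. (2019) prove that $I(\xi;y\mid M)/d$ converges to the minimum of the stated potential. The mutual information is concave in the signal-to-noise ratio $a^2/h$. Its derivative, divided by $d$, is $\mathcal R^*/2$. When the minimizer is unique, the limit is differentiable, with derivative $e(v_{\rm AMP})/2$. So $\mathcal R^*\to\mathcal R_{\rm AMP}$, and (1) and Theorem 2 give the claim. ∎

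**Proof of Proposition 5.** For part (a), use (19) with $\hat O=I$. By (13), $n\ge Kd$ samples give the accuracy in $\hat R$ that Appendix C.3 requires.

For part (b), take a fine operator-norm net of pairs $(\hat O,\hat R)$, of size $e^{Cd^2}$. Rotate it by an independent Haar matrix, which makes the learner equivariant. By Appendix C.3, some pair in the net gives a denoiser (19) with limiting risk at most $\mathcal R_{\rm AMP}+3\eta/4$.

Put $h'=h-a^2\delta$ and $y_l=a\tilde x_l+\sqrt{h'}z'_l$, with fresh noise $z'_l$, so that $y_l\sim P_t$. Select the pair that minimizes
$$\frac1{nd}\sum_l\|\sqrt{h'}\,s_F(y_l)+z'_l\|^2 .$$
Given $M$, the mean of this loss is a constant plus $h'$ times the score error of $F$. Its square root is a $C/\sqrt{nd}$-Lipschitz function of the underlying Gaussian variables. A fixed deviation therefore has probability at most $2e^{-nd/C}$. For large $K$, a union bound over the net completes the proof. ∎
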